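# A sharp bound on the order of a class of affine scaling Levenberg-Marquardt methods at nonisolated boundary solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the affine scaling Levenberg-Marquardt iteration of Wang and Zhu for $F(x)=0$, $Ax\ge b$. The iterates are strictly feasible. The regularization parameter, a nonnegative weight on the multiplier term and a step length in $(0,1]$ may be chosen freely at every iteration. We give an analytic system of two equations in four unknowns that satisfies the constrained local error bound and limits all such choices: with exact Jacobians and exact linear solves, the R-order is at most $\sqrt5-1\approx1.236$ from every starting point whose second residual is nonnegative. A quadratic system has the same property locally.

The bound is sharp. Suppose that the error bound holds at a boundary solution, and that the active constraints are linearly independent and remain active at all nearby solutions. Then an explicit rule with unit steps attains R-order $\sqrt5-1$ from every nearby strictly feasible point. The rule tolerates errors in the Jacobian and in the linear solve that are controlled by the residual. If the solution is also isolated, a variant attains R-order $\sqrt2$. Thus, for this class of methods, nonisolated solutions lower the order that can be guaranteed.

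*Keywords:* Levenberg-Marquardt method, affine scaling, interior point, local error bound, order of convergence, lower bound

*2020 MSC:* 65H10, 65K05, 90C51, 90C56

## 1. Introduction

This paper concerns the constrained system

$$(P)\qquad F(x)=0,\qquad x\in\Omega=\{x\mid Ax\ge b\},$$

where $F:\mathbf R^n\to\mathbf R^q$ is twice continuously differentiable, $A\in\mathbf R^{l\times n}$, and some point satisfies $Ax>b$. We write $X^*$ for the solution set. The *constrained local error bound* holds at $x^*\in X^*$ if

$$\operatorname{dist}(x,X^*)\le K_0\|F(x)\|\qquad\text{for all }x\in\Omega\text{ near }x^*.\tag{1.1}$$

We are interested in solutions on the boundary of $\Omega$. Complementarity problems are a standard source: when they are written as $y=G(x)$, $x_iy_i=0$, $x,y\ge0$, they have no other solutions.

Yamashita and Fukushima [18] and Fan and Yuan [10] showed that an error bound can replace nonsingularity in the Levenberg-Marquardt method without loss of quadratic convergence. Kanzow, Yamashita and Fukushima [13] obtained the same rate for $(P)$ under (1.1) by solving a constrained subproblem at every iteration. Behling and Fischer [2] treated the inexact version. The projected method of [13] needs only a linear system and a projection, but its quadratic rate rests on a stronger error bound. Under weaker conditions it is known to converge R-linearly [3].

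Affine scaling, in the form introduced by Coleman and Li [7, 8], is another way to avoid constrained subproblems. Zhu [19] combined it with the Levenberg-Marquardt method. Wang and Zhu [17] gave an inexact derivative-free version for $(P)$. They state an order between $5/4$ and $3/2$, and order two under further hypotheses. In place of (1.1), they assume that a scaled stationarity measure bounds the distance to $X^*$. This assumption fails at the boundary solutions considered here (Remark 2). We ask how much of the rate can be kept under (1.1).

The difficulty is that all multipliers of $\min_\Omega\frac12\|F\|^2$ vanish at a solution, so strict complementarity fails on the boundary. This is known to slow interior methods down [11, 14]. Heinkenschloss, Ulbrich and Ulbrich [11] and Kanzow and Klug [12] restored quadratic convergence by changing the scaling and projecting the step, under second-order conditions that make the solution isolated. For linear programs, Tsuchiya and Monteiro [16] and Saigal [15] made affine scaling superlinear through the choice of step lengths. None of these results determines the best order under (1.1).

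We determine it for the linear system of [17], allowing any positive regularization parameter, any nonnegative weight on the multiplier term, and any step length in $(0,1]$. The answer is

$$\tau=\sqrt5-1,\qquad\text{the positive root of}\quad\tau^2+2\tau=4.$$

- **Lower bound (Theorem 5.3).** On one explicit system satisfying (1.1), every convergent run with exact Jacobians and solves, started where the second residual is nonnegative, has $\operatorname{dist}(x_k,X^*)\ge\exp(-C\tau^k)$.
- **Attainment (Theorem 4.5).** Suppose that (1.1) holds, and that the active constraints are independent and remain active at nearby solutions. Then an explicit rule gives errors of at most $\exp(-c\tau^k)$ for large $k$, from every strictly feasible point near $x^*$. If $x^*$ is also isolated, $\tau$ can be replaced by $\sqrt2$.

Classical order bounds for root-finding [5, 6] come from a shortage of information about $F$. The present bound holds even if the whole parameter sequence is chosen with full knowledge of $F$. Informally, reducing the slacks from $\sigma_k$ to $\sigma_{k+1}\ll\sigma_k$ requires weak regularization. The step then slides a distance of at least about $\sigma_k^2/\sigma_{k+1}$ along $X^*$. Curvature turns the square of this distance into a residual, which distorts the next multiplier estimate. The outcome is $\sigma_{k+2}\gtrsim(\sigma_k^2/\sigma_{k+1})^2$, with characteristic equation $\tau^2=4-2\tau$.

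Section 2 defines the class of methods and describes the problem near a solution. Section 3 states the optimal rule, and Section 4 proves its local convergence. Section 5 proves the lower bound, independently of Sections 3 and 4. Section 6 concludes.

**Notation.** Norms are Euclidean, $\circ$ is the componentwise product, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise. We write $a\lesssim a'$ for $a\le Ca'$, and $a\asymp a'$ if also $a'\lesssim a$. The R-order of a sequence $x_k\to\hat x$ is $\liminf_k\big(\log(1/\|x_k-\hat x\|)\big)^{1/k}$. When one iteration is considered, we drop the index $k$ and mark the next iterate by a superscript $+$.

## 2. Model properties

Let $Ax_k>b$, let $F_k=F(x_k)$, and let $J_k$ be the Jacobian at $x_k$ of $F$ or of an interpolation model of $F$. Put

$$D_k=\operatorname{diag}\{Ax_k-b\},\qquad g_k=J_k^TF_k,\qquad \lambda_k=(AA^T+D_k)^{-1}Ag_k,\qquad C_k=\operatorname{diag}\{|\lambda_k|\}.$$

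We consider the iteration

$$\big[J_k^TJ_k+\kappa_kA^TD_k^{-1}C_kA+\mu_k(I+A^TD_k^{-1}A)\big]d_k=-g_k+r_k,\qquad x_{k+1}=x_k+\alpha_kd_k.\tag{2.1}$$

**Definition 2.1** A sequence $\{x_k\}$ is *admissible* if $Ax_k>b$ and (2.1) holds for every $k$, with some $\kappa_k\ge0$, $\mu_k>0$ and $\alpha_k\in(0,1]$. It is *exact* if, in addition, $J_k=F'(x_k)$ and $r_k=0$.

The method of [17] has $\kappa_k=1$, a particular $\mu_k$, and a step length found by backtracking and stepping back from the boundary. We free $\kappa_k$ because $\kappa_k=1$ already fails for $F(x)=x$ on $\Omega=[0,\infty)$. There, every exact step satisfies $x_{k+1}\ge x_k/(2+x_k)$.

Let $x^*\in X^*$, let $N\ne\emptyset$ be the set of constraints active at $x^*$, and let $N'$ be its complement.

**Assumption 2.1**

(i) The error bound (1.1) holds.

(ii) The rows of $A_N$ are linearly independent.

(iii) Every solution $x$ near $x^*$ satisfies $A_Nx=b_N$.

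**Assumption 2.2** There is a constant $K$ such that $\|J_k-F'(x_k)\|\le K\|F_k\|$ and $\|r_k\|\le K\mu_k\|F_k\|$.

**Remark 1** Condition (ii) is Assumption 4.4 of [17] at $x^*$. Condition (iii) says that the active set is locally constant on $X^*$. This holds on a dense, relatively open subset of $X^*$, since in any relatively open set we can choose a solution with the fewest active constraints. Assumption 2.2 allows finite differences or fully linear models with sampling radius $O(\|F_k\|)$.

Both assumptions are in force until the end of Section 4. Hidden constants, and the neighborhoods meant by "near $x^*$", depend only on the problem, $x^*$ and $K$.

Let $Y=A_N^T(A_NA_N^T)^{-1}$, and let $\Pi=I-YA_N$ be the orthogonal projector onto $\ker A_N$. For a solution $\bar x$ near $x^*$, put $\bar J=F'(\bar x)$ and let $P$ be the orthogonal projector onto $(\operatorname{range}\bar J\Pi)^\perp$. Define

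$$B=P\bar JY,\qquad M=B^TB.$$

Then $P\bar J=BA_N$ and $Y^T\bar J^TB=M$. Let $\Sigma=\{p\in\mathbf R^N\mid p\ge0,\ \mathbf 1^Tp=1\}$. The rank statement below is a version, on a face of $\Omega$, of a result of Behling and Iusem [4].

**Lemma 2.1** For solutions $\bar x$ near $x^*$, the nonzero singular values of $\bar J\Pi$ and the numbers $\|Bp\|$, $p\in\Sigma$, are bounded away from zero. The matrix $B$ depends continuously on $\bar x$. If $x^*$ is isolated in $X^*$, then $\ker A_N\cap\ker\bar J=\{0\}$.

**Proof** Let $A_Nd\ge0$. For small $\theta>0$ the point $\bar x+\theta d$ is feasible. Let $\bar x+\theta d_\theta$ be a solution nearest to it. The vectors $d_\theta$ are bounded, so they have a cluster point $d'$ as $\theta\to0$. We have $\bar Jd'=0$, while $A_Nd'=0$ by (iii) and $\|d-d'\|\le K_0\|\bar Jd\|$ by (i). Hence

$$\operatorname{dist}(d,\ker A_N\cap\ker\bar J)\le K_0\|\bar Jd\|.$$

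Taking $d\in\ker A_N$ bounds the singular values. Taking $d$ to minimize $\|\bar Jd\|$ subject to $A_Nd=p$ gives $\|p\|\le K_0\|A_N\|\|Bp\|$. The gap in the singular values makes the rank of $\bar J\Pi$ locally constant on $X^*$, so $P$ and $B$ are continuous. If $x^*$ is isolated, then $d'=0$, which gives the last claim. $\square$

In particular,

$$\|(I-P)y\|\lesssim\|\Pi\bar J^Ty\|\qquad\text{for all }y\in\mathbf R^q.\tag{2.2}$$

For a strictly feasible $x$ near $x^*$, we take $\bar x$ to be a nearest solution and define

$$\varepsilon=\|F(x)\|,\qquad s=A_Nx-b_N,\qquad\sigma=\mathbf 1^Ts,\qquad p=s/\sigma,\qquad\eta=\|\Pi F'(x)^TF(x)\|.$$

Thus $\sigma$ measures the distance to the active face, and $\eta$ measures the error within that face.

**Lemma 2.2** At a strictly feasible point near $x^*$,

$$J=\bar J+O(\varepsilon),\qquad PF=Bs+O(\varepsilon^2),\qquad F=Bs+O(\eta+\varepsilon^2),\qquad\varepsilon\asymp\sigma+\eta,\tag{2.3}$$

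$$\lambda_N=Ms+O(\eta+\varepsilon^2),\qquad\|\lambda_{N'}\|+\|g-A_N^T\lambda_N\|\lesssim\eta+\varepsilon^2.\tag{2.4}$$

**Proof** We have $\|x-\bar x\|\lesssim\varepsilon$, $s=A_N(x-\bar x)$ and $F=\bar J(x-\bar x)+O(\varepsilon^2)$. This gives the first two relations, and also $\sigma+\eta\lesssim\varepsilon$. The third follows from (2.2) with $y=F$, and it implies $\varepsilon\lesssim\sigma+\eta$.

Define $\tilde\lambda$ by $\tilde\lambda_N=Y^Tg$ and $\tilde\lambda_{N'}=0$. Then

$$\tilde\lambda_N=Ms+O(\eta+\varepsilon^2),\qquad g-A^T\tilde\lambda=\Pi g=O(\eta+\varepsilon^2).$$

Moreover,

$$(AA^T+D)(\lambda-\tilde\lambda)=A\Pi g-D\tilde\lambda=O(\eta+\varepsilon^2).$$

By (ii), $AA^T+D$ is positive definite at $x^*$, so its inverse is bounded nearby. This proves (2.4). $\square$

**Remark 2** Assumption 5.5 of [17] asks that

$$\chi(x)=\min_\lambda\big(\|F'(x)^TF(x)-A^T\lambda\|^2+\lambda^TD\lambda\big)^{1/2}\gtrsim\operatorname{dist}(x,X^*).$$

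This never holds under Assumption 2.1. Choose $d$ with $A_Nd=\mathbf 1$ and $F'(x^*)d=B\mathbf 1$, where $B$ is taken at $x^*$. At $x^*+\theta d$ we have $\eta=O(\theta^2)$, so the choice $\lambda=\tilde\lambda$ gives $\chi=O(\theta^{3/2})$. The distance to $X^*$ is of order $\theta$.

## 3. The algorithm

The algorithm has two phases. The first adjusts the ratios of the small slacks until their multiplier estimates are safely positive. The second reduces all these slacks by almost the same factor.

**Algorithm**

**Initialization Step**

Choose $x_0$ with $Ax_0>b$. Set $t=\tau$. If $x^*$ is known to be isolated, $t=\sqrt2$ may be used instead. Set $k=0$ and start in phase I.

**Main Step**

1. Compute $F_k$, $J_k$, $g_k$ and $\lambda_k$. Set $\varepsilon_k=\|F_k\|$, $L_k=\log(1/\varepsilon_k)$ and
$$N_k=\{i\mid (Ax_k-b)_i\le\sqrt{\varepsilon_k}\},\qquad\sigma_k=\sum_{i\in N_k}(Ax_k-b)_i,\qquad\pi_k=\min_{i\in N_k}\frac{(Ax_k-b)_i}{\sigma_k}.$$

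2. In phase I, pass permanently to phase II if
$$\|g_k-A_{N_k}^T\lambda_{k,N_k}\|\le\varepsilon_k^t\qquad\text{and}\qquad\lambda_{k,N_k}\ge\frac{\varepsilon_k^2}{2\sigma_k}\mathbf 1.\tag{3.1}$$

3. In phase I, set $\kappa_k=0$ and $\mu_k=L_k\varepsilon_k$. In phase II, set
$$\kappa_k=\min\{1,\ L_k^2\varepsilon_k^{t-1}/\pi_k\},\qquad\mu_k=\kappa_k\varepsilon_k^t.\tag{3.2}$$

4. Compute $d_k$ from (2.1), set $x_{k+1}=x_k+d_k$, increase $k$ and go to 1.

**Remark 3** By (2.3), $\varepsilon_k>0$ and $N_k=N$ near $x^*$. The square-root threshold is the identification device of [9]. Weakening the Coleman-Li term at degenerate constraints goes back to [11]. Limiting the reduction per step in order to stay close to a favorable direction is an idea from [15, 16].

## 4. Local convergence

For a solution $d$ of the linear system in (2.1), put

$$y=F+Jd,\qquad e=A_Nd,\qquad\rho_i=1+e_i/s_i,\qquad\gamma_i=\kappa|\lambda_i|+\mu\qquad(i\in N).$$

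A unit step gives $s^+=s+e=s\circ\rho$. The linear system reads

$$J^Ty+Ed-r=A_N^T\big(\gamma\circ(\mathbf 1-\rho)\big),\tag{4.1}$$

where $E=\mu I+A_{N'}^TD_{N'}^{-1}(\kappa C_{N'}+\mu I)A_{N'}$.

**Lemma 4.1** Let $x$ be strictly feasible and near $x^*$. Suppose that $\mu\le1$ and $\kappa\|\lambda_{N'}\|\lesssim\mu$, and put $\beta=(\varepsilon+\mu)(\varepsilon+\|d\|)$. Then:

(a) $\|y\|^2+\sum_{i\in N}\gamma_ie_i^2/s_i\lesssim\varepsilon^2$.

(b) $\|d\|\lesssim\varepsilon+\|e\|+\varepsilon\|y\|/\mu$. The last term may be omitted if $x^*$ is isolated.

(c) $y=B(s+e)+O(\beta)$ and $\gamma\circ(\mathbf 1-\rho)=M(s+e)+O(\beta)$.

(d) If $\|d\|\le1$, then $\eta^+\lesssim\beta+(\varepsilon+\|d\|)^2$.

**Proof** The hypotheses give $E\succeq\mu I$ and $\|E\|\lesssim\mu$.

(a) Multiplying (4.1) by $d^T$ gives

$$y^T(y-F)+d^TEd+\sum_{i\in N}\gamma_ie_i^2/s_i=r^Td\le\mu\|d\|^2+K^2\mu\varepsilon^2.$$

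Now use $y^T(y-F)\ge\frac12(\|y\|^2-\varepsilon^2)$.

(b) Write $d=Ye+d'+d''$, where $d''\in\ker A_N\cap\ker\bar J$ and $d'\in\ker A_N$ is orthogonal to this intersection. By Lemma 2.1 and (a),

$$\|d'\|\lesssim\|\bar Jd-\bar JYe\|\lesssim\varepsilon+\varepsilon\|d\|+\|e\|.$$

Multiply (4.1) by $d''^T$ and use $\|Jd''\|\lesssim\varepsilon\|d''\|$. This gives

$$\mu\|d''\|\lesssim\varepsilon\|y\|+\mu(\varepsilon+\|e\|+\|d'\|).$$

Combining the estimates and absorbing $\varepsilon\|d\|$ proves (b). If $x^*$ is isolated, then $d''=0$.

(c) Applying $\Pi$ to (4.1) gives $\Pi J^Ty=O(\beta)$. Hence $(I-P)y=O(\beta)$ by (2.2), (2.3) and (a). Also,

$$Py=PF+P\bar Jd+O(\varepsilon\|d\|)=B(s+e)+O(\beta).$$

This proves the first relation. Applying $Y^T$ to (4.1) then gives the second.

(d) We have $F(x+d)=y+O(\varepsilon\|d\|+\|d\|^2)$ and $F'(x+d)=J+O(\varepsilon+\|d\|)$. Therefore

$$\Pi F'(x+d)^TF(x+d)=\Pi J^Ty+O\big((\varepsilon+\|d\|)^2\big).\qquad\square$$

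We first apply these estimates to phase I.

**Lemma 4.2** A phase I step from a strictly feasible point near $x^*$ preserves strict feasibility and satisfies

$$\|d\|\lesssim\varepsilon,\qquad\rho=\mathbf 1+O(1/L),\qquad\eta^+\lesssim L\varepsilon^2.$$

If $\eta\le\sigma$, then $\eta^+\le\sigma^+$ and

$$\mathbf 1-\rho=\theta\big(Mp+O(1/L)\big),\qquad\text{where }\ \theta=\frac{\sigma}{L\varepsilon}\asymp\frac1L.\tag{4.2}$$

**Proof** Here $\gamma_i=\mu=L\varepsilon$ and $s_i\lesssim\varepsilon$. Lemma 4.1 gives in turn $\|e\|\lesssim\varepsilon$, $\|d\|\lesssim\varepsilon$, $\beta\lesssim L\varepsilon^2$, $\eta^+\lesssim L\varepsilon^2$ and

$$\mathbf 1-\rho=\frac{M(s+e)}{L\varepsilon}+O(\varepsilon)=O(1/L).$$

So the slacks in $N$ stay positive, and the others do because $d$ is small. It also follows that $\|e\|\lesssim\sigma/L$. If $\eta\le\sigma$, then $\sigma^+\asymp\sigma\asymp\varepsilon$ by (2.3), and the remaining claims follow. $\square$

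The next proof uses the entropy potential familiar from multiplicative update methods (see [1]).

**Lemma 4.3** If $x_0$ is close enough to $x^*$, then phase I ends after finitely many steps, and these steps have total length $O(\varepsilon_0L_0)$.

**Proof** Consider the phase I iterates for as long as Lemma 4.2 applies. If $\eta_k>\sigma_k$, then $\eta_{k+1}\le\eta_k/4$ and $\sigma_k/2\le\sigma_{k+1}\le2\sigma_k$. So after finitely many steps, of total length $O(\varepsilon_0)$, either phase I has ended or $\eta_k\le\sigma_k\lesssim\varepsilon_0$.

From then on $\eta_k\le\sigma_k$. By (4.2) and Lemma 2.1,

$$\sigma_k-\sigma_{k+1}=\sigma_k\,p_k^T(\mathbf 1-\rho_k)\asymp\theta_k\sigma_k\asymp\sigma_k/L_k.\tag{4.3}$$

Hence

$$\|d_k\|\lesssim L_k(\sigma_k-\sigma_{k+1})\lesssim\int_{\sigma_{k+1}}^{\sigma_k}\log(1/\zeta)\,d\zeta.$$

The total length is therefore $O(\varepsilon_0L_0)$. By induction, the iterates stay in the neighborhood of Lemma 4.2.

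Suppose that phase I never ends. Then $\sigma_k\to0$ and $\sum_k\theta_k=\infty$ by (4.3), and $x_k$ tends to a solution. Let $\hat B$ and $\hat M$ be the matrices at that solution. For large $k$ we have $\varepsilon_k\asymp\varepsilon_{k-1}$, so $\eta_k\lesssim L_k\varepsilon_k^2$. By Lemma 2.2, the first inequality of (3.1) then holds, and

$$\lambda_{k,N}/\sigma_k=\hat Mp_k+o(1),\qquad\varepsilon_k/\sigma_k=\|\hat Bp_k\|+o(1).$$

Let $\hat p$ minimize $\|\hat Bp\|$ on $\Sigma$. Optimality gives $\hat M\hat p\ge\|\hat B\hat p\|^2\mathbf 1>0$. If $\hat B(p_k-\hat p)\to0$ along a subsequence, the second inequality of (3.1) would eventually hold too. So there is $c>0$ such that, for large $k$,

$$(p_k-\hat p)^T\hat Mp_k\ge\|\hat B(p_k-\hat p)\|^2\ge c.$$

Put $W_k=-\sum_i\hat p_i\log p_{k,i}\ge0$. Since $p_{k+1}=p_k\circ\rho_k/(p_k^T\rho_k)$, relation (4.2) yields

$$W_{k+1}-W_k=\log(p_k^T\rho_k)-\sum_i\hat p_i\log\rho_{k,i}=-\theta_k\big[(p_k-\hat p)^T\hat Mp_k+o(1)\big].$$

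Thus $W_k\to-\infty$, a contradiction. $\square$

At the iterate where (3.1) first holds, $\|\Pi g\|\le\varepsilon^t$. Hence $\eta\le2\varepsilon^t$ and $\sigma\asymp\varepsilon$. By (2.4) and (3.1), we also have $Mp\ge2c_*\mathbf 1$, with a constant $c_*>0$ independent of $x_0$. We fix this constant.

**Lemma 4.4** Let $t=\tau$, or let $t=\sqrt2$ and $x^*$ be isolated. Let $x$ be strictly feasible and near $x^*$, with

$$\eta\le2\varepsilon^t,\qquad Mp\ge c_*\mathbf 1.\tag{4.4}$$

Then a phase II step preserves strict feasibility, and

$$\rho_i=\frac{\kappa}{1+\kappa}\big(1+O(L^{-2})\big),\qquad\|d\|\lesssim\varepsilon^{t^2/2},\qquad\varepsilon^+\asymp\kappa\varepsilon,\qquad\eta^+\le(\varepsilon^+)^t.$$

**Proof** We have $\sigma\asymp\varepsilon$. By (3.2),

$$L^2\varepsilon^{t-1}\le\kappa\le1,\qquad\varepsilon^2\le\varepsilon^{2t-1}\le\mu\le\varepsilon.$$

By (2.4) and (4.4), $\kappa\|\lambda_{N'}\|\lesssim\mu$, so Lemma 4.1 applies. Moreover, $\gamma=\kappa Ms+O(\mu)$ and $\gamma_i\asymp\kappa\varepsilon$.

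Put $\bar\rho=\kappa/(1+\kappa)$, $\xi=\rho-\bar\rho\mathbf 1$ and $\beta_1=\mu+\varepsilon\|d\|$, so that $\beta\lesssim\beta_1$. Since $(1-\bar\rho)\kappa=\bar\rho$, Lemma 4.1(c) becomes

$$\gamma\circ\xi+M(s\circ\xi)=O(\beta_1).\tag{4.5}$$

Let $|\xi|_p^2=\sum_ip_i\xi_i^2$. Multiplying (4.5) by $(s\circ\xi)^T$ and using $\|s\circ\xi\|\le\sigma|\xi|_p$ gives

$$\kappa\varepsilon^2|\xi|_p^2+\|B(s\circ\xi)\|^2\lesssim\beta_1\varepsilon|\xi|_p.$$

Consequently,

$$|\xi|_p\lesssim\frac{\beta_1}{\kappa\varepsilon},\qquad\|s\circ\xi\|\lesssim\frac{\beta_1}{\kappa},\qquad\|B(s\circ\xi)\|\lesssim\frac{\beta_1}{\sqrt\kappa}.\tag{4.6}$$

Since $s+e=\bar\rho s+s\circ\xi$ and $\mu/\sqrt\kappa\le\kappa\varepsilon$, it follows from (4.6) and Lemma 4.1(c) that

$$\|e\|\lesssim\varepsilon+\varepsilon^{2-t}\|d\|,\qquad\|y\|\lesssim\kappa\varepsilon+\varepsilon\|d\|/\sqrt\kappa.$$

If $t=\sqrt2$ and $x^*$ is isolated, Lemma 4.1(b) now gives $\|d\|\lesssim\varepsilon=\varepsilon^{t^2/2}$. If $t=\tau$, it gives

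$$\|d\|\lesssim\varepsilon^{2-\tau}+\varepsilon^{2-\tau}\kappa^{-3/2}\|d\|\le\varepsilon^{2-\tau}+\varepsilon^{(7-5\tau)/2}\|d\|.$$

As $\tau<7/5$, the last term can be absorbed. Hence $\|d\|\lesssim\varepsilon^{2-\tau}=\varepsilon^{\tau^2/2}$.

In both cases $\beta_1\lesssim\mu$, because $1+t^2/2\ge2t-1$. So $|\xi|_p\lesssim\varepsilon^{t-1}$. If $\kappa<1$, then

$$|\xi_i|\le|\xi|_p/\sqrt\pi\lesssim\varepsilon^{t-1}/\pi=\kappa/L^2.$$

If $\kappa=1$, then (4.5) and (4.6) give $|\xi_i|\lesssim\varepsilon^{t-1}\le L^{-2}$. This proves the formula for $\rho_i$, and with it strict feasibility.

Finally, $\sigma^+\asymp\kappa\varepsilon\ge L^2\varepsilon^t$, while $\eta^+\lesssim\varepsilon^{t^2}$ by Lemma 4.1(d). By (2.3), $\varepsilon^+\asymp\kappa\varepsilon$. Therefore $\eta^+\lesssim L^{-2t}(\varepsilon^+)^t$, which gives the last claim near $x^*$. $\square$

**Theorem 4.5** Let Assumptions 2.1 and 2.2 hold. Let $t=\tau$, or let $t=\sqrt2$ and $x^*$ be isolated. From every strictly feasible $x_0$ close enough to $x^*$, the algorithm generates an admissible sequence that converges to some $\hat x\in X^*$. There are $C,c>0$, depending on the sequence, such that for all large $k$,

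$$\|F_{k+1}\|\le C\|F_k\|^t\log^2\frac1{\|F_k\|},\qquad\|x_k-\hat x\|\le\exp(-c\,t^k).$$

**Proof** By Lemma 4.3, phase II begins at some index $k_0$, and $x_{k_0}$ is arbitrarily close to $x^*$ if $x_0$ is close enough. At $k_0$, (4.4) holds with $2c_*$ in place of $c_*$.

For as long as Lemma 4.4 applies, $\sigma_{k+1}\le\frac23\sigma_k$ and $\varepsilon_k\asymp\sigma_k$. Summing over these steps gives

$$\sum_kL_k^{-2}\lesssim1/L_{k_0},\qquad\sum_k\|d_k\|\lesssim\varepsilon_{k_0}^{t^2/2}.$$

So the iterates stay near $x^*$, and each component of $p_k$ changes in total by a factor $1+O(1/L_{k_0})$. By the continuity of $M$, the second inequality of (4.4) persists. The first persists by Lemma 4.4. Hence, by induction, the lemma applies for all $k\ge k_0$, and $\pi_k\ge\pi_{k_0}/2$.

It follows that $x_k\to\hat x\in X^*$, that $\|x_k-\hat x\|\lesssim\varepsilon_k^{t^2/2}$, and that $\varepsilon_{k+1}\lesssim L_k^2\varepsilon_k^t/\pi_{k_0}$. For large $k$ this gives

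$$L_{k+1}\ge tL_k-3\log L_k.$$

Thus $L_k$ grows at least geometrically, and $\sum_k(\log L_k)/L_k<\infty$. Multiplying the resulting lower bounds on $L_{k+1}/(tL_k)$ shows that $L_k/t^k$ is bounded away from zero. $\square$

## 5. Examples and the lower bound

Write $x=(u,v,z,w)\in\mathbf R^4$ and $\Omega=\{u\ge0,\ v\ge0\}$. We consider systems $F=(f,h)$ with

$$f=\omega(w)(u+2v),\qquad h=h(u,z,w),$$

together with a convex open set $V$.

**Example 1**

$$\omega=e^w,\qquad h=e^{-w}(e^u+e^z+1)-3,\qquad V=\mathbf R^4.$$

**Example 2**

$$\omega=1+w,\qquad h=u+z-3w+u^2+z^2+w^2,\qquad V=\{|u|,|z|,|w|<1/3\}.$$

Denote partial derivatives of $h$ by letter subscripts. In both examples, throughout $V$,

$$\omega,\ \omega',\ h_u,\ h_z>0,\qquad\omega h_u+\omega'h_w\le0,\qquad\nabla^2_{(u,z,w)}h\succ0.\tag{5.1}$$

In both examples $X^*$ is the curve $\{u=v=0,\ h=0\}$, which passes through the origin. Near any solution in $V$, the inequality $h_z>0$ gives

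$$\operatorname{dist}(x,X^*)\lesssim u+v+|h(0,z,w)|\lesssim f+|h|\qquad(x\in\Omega).$$

So Assumption 2.1 holds at every solution in $V$.

Consider an exact admissible step. The first two components of $g$ are $g_1=\omega f+h_uh$ and $g_2=2\omega f$. The linear system is $(J^TJ+G)d=-J^TF$, where $G=\operatorname{diag}\{\gamma_1/u,\ \gamma_2/v,\ \mu,\ \mu\}$ and

$$\gamma_1=\frac{\kappa|g_1|}{1+u}+\mu(1+u),\qquad\gamma_2=\frac{\kappa|g_2|}{1+v}+\mu(1+v).$$

Put $y=F+Jd$, $\rho_1=u^+/u$ and $\rho_2=v^+/v$. The four rows of $\alpha Gd=-\alpha J^Ty$ are

$$\gamma_1(1-\rho_1)=\alpha(\omega y_1+h_uy_2),\qquad\gamma_2(1-\rho_2)=2\alpha\omega y_1,\tag{5.2}$$

$$\mu(z^+-z)=-\alpha h_zy_2,\qquad\mu(w^+-w)=-\alpha\big(\omega'(w)(u+2v)y_1+h_wy_2\big).\tag{5.3}$$

**Lemma 5.1** If $x,x^+\in V$ and $h\ge0$, then $y\ge0$, $h^+\ge0$ and $0<\rho_1,\rho_2\le1$.

**Proof** We have $(I+JG^{-1}J^T)y=F$. Since $\gamma_1\ge\mu$ and $h_w<0$, the off-diagonal entry of this matrix is

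$$\frac{\omega h_uu}{\gamma_1}+\frac{\omega'h_w(u+2v)}{\mu}\le\frac u\mu(\omega h_u+\omega'h_w)\le0.$$

A positive definite $2\times2$ matrix with nonpositive off-diagonal entries has a nonnegative inverse. So $y\ge0$. Then $\rho_i\le1$ by (5.2), and $\rho_i>0$ by strict feasibility. Convexity gives

$$h^+\ge h+\alpha\nabla h^Td=(1-\alpha)h+\alpha y_2\ge0.\qquad\square$$

From now on, $\{x_k\}\subset V$ is an exact admissible sequence with $h(x_0)\ge0$ that converges to a solution in $V$. Its closed convex hull is a compact subset of $V$. Constants may depend on the sequence, but not on $k$.

**Lemma 5.2** For all large $k$, the step from $x=x_k$ satisfies:

(a) $h^+\gtrsim h^2$.

(b) $\rho_1\gtrsim\min\{1,h/f\}$ and $\rho_2\lesssim\rho_1$.

(c) If $\rho_1\le\frac12$, then $h^+\gtrsim(f/\rho_1)^2$ and $\rho_1\gtrsim f$.

**Proof** Let $\delta$ be the length of the $(u,z,w)$ part of $x^+-x$. It tends to zero as $k\to\infty$. Using strong convexity in the last line of the previous proof gives

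$$h^+\gtrsim\delta^2.\tag{5.4}$$

Hence $h\le h^++O(\delta)\lesssim\sqrt{h^+}$, which is (a).

By (5.3), $\alpha y_2\lesssim\mu\delta$ and $\alpha fy_1\lesssim\mu\delta$. The first equation of (5.2) then gives

$$\gamma_1(1-\rho_1)f\lesssim\mu\delta.\tag{5.5}$$

Eliminating $y_1$ from (5.2) gives

$$2\gamma_1\rho_1=\gamma_2\rho_2+(2\gamma_1-\gamma_2)-2\alpha h_uy_2.$$

Since $\gamma_i=(\kappa g_i+\mu)(1+O(f))$ and $0<g_2\le2g_1$, we have

$$2\gamma_1-\gamma_2=2\kappa h_uh+\mu+O(f\gamma_1).$$

For large $k$, also $2\alpha h_uy_2\le\mu/2$. Therefore

$$\gamma_2\rho_2+\kappa h+\mu\lesssim\gamma_1(\rho_1+f).\tag{5.6}$$

If $\rho_1\le\frac12$, then (5.5) and (5.6) give $f\lesssim\delta(\rho_1+f)$. Since $\delta\to0$, this implies $f\lesssim\delta\rho_1$. Together with (5.4), this proves (c).

The estimate $f\lesssim\rho_1$ also holds when $\rho_1>\frac12$. So in all cases the right side of (5.6) can be replaced by $\gamma_1\rho_1$. As $\gamma_1\asymp\kappa(f+h)+\mu$, we obtain

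$$\rho_1\gtrsim\frac{\kappa h+\mu}{\kappa(f+h)+\mu}\ge\frac h{f+h}.$$

If $h\le f$, then $\gamma_1\lesssim\gamma_2$, so $\rho_2\lesssim\rho_1$. If $h>f$, then $\rho_2\le1\lesssim\rho_1$. This proves (b). $\square$

A method may insert any number of steps that reduce only $h$ between two steps that reduce $u$ substantially. The next proof covers all such schedules.

**Theorem 5.3** In Example 1 or Example 2, let $\{x_k\}\subset V$ be any exact admissible sequence with $h(x_0)\ge0$ that converges to a solution in $V$. Then there is $C>0$ such that

$$\operatorname{dist}(x_k,X^*)\ge\exp(-C\tau^k)\qquad\text{for all }k.$$

In particular, the R-order of $\{x_k\}$ is at most $\tau=\sqrt5-1$.

**Proof** Put $\ell_k=\log(1/u_k)$ and $m_k=\log(1/h(x_k))$. Since $\operatorname{dist}(x_k,X^*)\ge u_k$, it suffices to show that $\ell_k=O(\tau^k)$. We consider only indices $k\ge1$ so large that Lemma 5.2 applies and $\ell_k\ge0$.

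By Lemma 5.2(b), $v_k/u_k\le e^{O(k)}$. Hence

$$u_k\lesssim f(x_k)\le e^{O(k)}u_k.\tag{5.7}$$

Choose $c_0\in(0,\frac12]$ such that $\rho_1\ge c_0\min\{1,h/f\}$ at all these steps. Call step $k$ *long* if $u_{k+1}<c_0u_k$. A long step must have $\rho_1\ge c_0h/f$. By Lemma 5.2 and (5.7), there is $C>0$ such that every long step satisfies

$$\ell_{k+1}\le m_k+Ck,\qquad\ell_{k+1}\le2\ell_k+C,\qquad m_{k+1}\le2(2\ell_k-\ell_{k+1})+C.\tag{5.8}$$

Enlarging $C$, we also have $\ell_{k+1}\le\ell_k+C$ for the other steps, and $m_{k+1}\le2m_k+C$ for all steps.

Let $i<j$ be consecutive long steps, and put $\nu=j-i$. Then

$$\ell_j\le\ell_{i+1}+Cj,\qquad m_j+C\le2^{\nu-1}(m_{i+1}+C)\le2^\nu(2\ell_i-\ell_{i+1}+C).$$

By (5.8), the number $\ell'=\ell_{j+1}-3Cj$ therefore satisfies

$$\ell'\le2\ell_{i+1},\qquad\ell'\le2^\nu(2\ell_i-\ell_{i+1}+C).\tag{5.9}$$

Define $\Psi_k=4\ell_k+\tau\ell_{k+1}$. The second inequality of (5.9), and the bound on $\ell_j$, give

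$$\Psi_i+2C\ge(2+\tau)\ell_{i+1}+2^{1-\nu}\ell',\qquad\Psi_j\le4\ell_{i+1}+\tau\ell'+8Cj.$$

Using $\tau(2+\tau)=4$ and then the first inequality of (5.9), we obtain

$$\begin{aligned}\tau^\nu(\Psi_i+2C)+8Cj-\Psi_j&\ge4(\tau^{\nu-1}-1)\ell_{i+1}-\tau\big(1-(\tau/2)^{\nu-1}\big)\ell'\\&\ge\varphi(\nu)\,\ell_{i+1},\end{aligned}$$

where

$$\varphi(\nu)=4\tau^{\nu-1}+2\tau(\tau/2)^{\nu-1}-4-2\tau.$$

The function $\varphi$ is convex, $\varphi(1)=0$, and $\varphi(2)=\tau^2+2\tau-4=0$. So $\varphi(\nu)\ge0$ for every integer $\nu\ge1$. It follows that

$$\tau^{-j}\Psi_j\le\tau^{-i}\Psi_i+2C\tau^{-i}+8Cj\tau^{-j}.$$

The last two terms are summable over the long steps. Thus $\ell_{j+1}=O(\tau^j)$ for long steps $j$. Every other step increases $\ell_k$ by at most $C$, so $\ell_k=O(\tau^k)$ for all $k$. $\square$

**Corollary 5.4** Consider rules for choosing $(\kappa_k,\mu_k,\alpha_k)$ in the exact admissible iteration. The largest R-order that a rule can guarantee, for all problems and solutions satisfying Assumption 2.1 and all sufficiently close strictly feasible starting points, is $\sqrt5-1$.

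**Proof** Theorem 4.5 attains this order. In Example 1 we have $V=\mathbf R^4$, and every neighborhood of the origin contains strictly feasible points with $h>0$. So Theorem 5.3 excludes any larger order. $\square$

**Remark 4** The bound applies to derivative-free implementations. In Example 2, $F$ is quadratic. Any quadratic model interpolating $F$ at the $2n+1$ points $x_k$, $x_k\pm\Delta_ke_i$, where the $e_i$ are the coordinate vectors, has the central differences as its derivatives at $x_k$. Hence $J_k=F'(x_k)$ for every sampling radius $\Delta_k$.

**Remark 5** The proof uses only two facts about the weights: $\gamma_i\ge\mu$, and $\gamma_i=(\kappa g_i+\mu)(1+O(f))$ when $h\ge0$. It therefore also covers $\gamma_i=\kappa g_i+\mu$. For $\kappa=1$ this is the Coleman-Li trust-region step for bound constraints [7], with the Gauss-Newton Hessian and a positive trust-region multiplier $\mu$.

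## 6. Final conclusions

At boundary solutions that satisfy the constrained error bound and have independent, locally constant active constraints, the best order that iteration (2.1) can guarantee is $\sqrt5-1$. This is below $5/4$, the smallest order stated in [17] under its different hypotheses. So none of the orders stated there extends to this setting, whatever regularization or backtracking rule is used. Under the same assumptions, order $\sqrt2$ is attainable at isolated solutions. Hence the error bound is not a full substitute for isolation in this class of methods.

The results have definite limits. The lower bound concerns the metric $I+A^TD_k^{-1}A$ and the variant in Remark 5, with step lengths at most one. It does not cover projected or reflected steps, or independent weights on the two terms of the metric. We do not claim that $\sqrt2$ is optimal at isolated solutions. The algorithm of Section 3 is local and uses no line search, and we give no uniform bound on the length of its first phase. Whether order $\sqrt5-1$ can be attained without Assumption 2.1(iii) is left open.

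## References

[1] A. Beck and M. Teboulle, Mirror descent and nonlinear projected subgradient methods for convex optimization, *Oper. Res. Lett.*, 31 (2003) 167-175.

[2] R. Behling and A. Fischer, A unified local convergence analysis of inexact constrained Levenberg-Marquardt methods, *Optim. Lett.*, 6 (2012) 927-940.

[3] R. Behling, A. Fischer, G. Haeser, A. Ramos and K. Schönefeld, On the constrained error bound condition and the projected Levenberg-Marquardt method, *Optimization*, 66 (2017) 1397-1411.

[4] R. Behling and A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, *Math. Program.*, 137 (2013) 155-165.

[5] R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.*, 20 (1973) 327-341.

[6] M.J. Colbrook, Adversarial Wronskians: A proof of the Kung-Traub conjecture, arXiv:2610.40660 (2026).

[7] T.F. Coleman and Y. Li, An interior trust region approach for nonlinear minimization subject to bounds, *SIAM J. Optim.*, 6 (1996) 418-445.

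[8] T.F. Coleman and Y. Li, A trust region and affine scaling interior point method for nonconvex minimization with linear inequality constraints, *Math. Program.*, 88 (2000) 1-31.

[9] F. Facchinei, A. Fischer and C. Kanzow, On the accurate identification of active constraints, *SIAM J. Optim.*, 9 (1998) 14-32.

[10] J. Fan and Y. Yuan, On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption, *Computing*, 74 (2005) 23-39.

[11] M. Heinkenschloss, M. Ulbrich and S. Ulbrich, Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption, *Math. Program.*, 86 (1999) 615-635.

[12] C. Kanzow and A. Klug, On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints, *Comput. Optim. Appl.*, 35 (2006) 177-197.

[13] C. Kanzow, N. Yamashita and M. Fukushima, Levenberg-Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints, *J. Comput. Appl. Math.*, 172 (2004) 375-397.

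[14] R.D.C. Monteiro and S.J. Wright, Local convergence of interior-point algorithms for degenerate monotone LCP, *Comput. Optim. Appl.*, 3 (1994) 131-155.

[15] R. Saigal, The primal power affine scaling method, *Ann. Oper. Res.*, 62 (1996) 375-417.

[16] T. Tsuchiya and R.D.C. Monteiro, Superlinear convergence of the affine scaling algorithm, *Math. Program.*, 75 (1996) 77-110.

[17] P. Wang and D. Zhu, An inexact derivative-free Levenberg-Marquardt method for linear inequality constrained nonlinear systems under local error bound conditions, *Appl. Math. Comput.* (2016).

[18] N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, *Computing (Suppl.)*, 15 (2001).

[19] D. Zhu, Affine scaling interior Levenberg-Marquardt method for bound-constrained semismooth equations under local error bound conditions, *J. Comput. Appl. Math.*, 219 (2008) 198-215.
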